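# CLOSED POSTERIOR DESCRIPTIONS IN RECURSIVE BAYESIAN FILTERING

Claude

*Autonomous unpublished manuscript*

Finitely many linear functionals of the log-posterior of a constant parameter can be updated exactly, whatever the likelihood. We ask which Markov models of a *varying* parameter leave an exact update possible. Descriptions are assumed continuous, and exactness is required for all likelihoods with bounded logarithm. For log-linear descriptions, a necessary and sufficient condition is found for every Markov model on a standard Borel space. If the transition density is positive and has rank $\rho$, an exactly updated description of any form with fewer than $\rho-1$ entries retains, from the second step on, at most the latest observation. For finite $\rho$, $\rho-1$ entries carry the whole filter. For stationary ergodic atomless models, we decide when log-linear descriptions with unbounded memory exist and when the exactly updated log-linear descriptions jointly determine the posterior.

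## 1. INTRODUCTION

An observer with limited memory stores a few numbers in place of the posterior. Kulhavý [1] called such a description *Bayes-closed* if its new value can be computed from its old value and the new likelihood. He showed that linear functionals of the log-posterior have this property. The conclusion of [1] suggests that the approach should extend to filtering, provided that all uncertain quantities are described jointly. A filter, however, integrates the old state out at each step. This raises a question which, to our knowledge, has not been posed: *for which Markov models does a closed description survive this integration?*

Exact filters have a long history. For particular sensors there are finite-dimensional examples beyond the Kalman filter [2], necessary conditions of exponential-family type [3, 4], and recursions on growing finite mixtures [5, 6]. Lie-algebraic methods exclude finite recursions even for single conditional statistics in particular continuous-time models [7]; see also [8]. Exact linear reductions of finite hidden Markov models are studied in [9, 10]. It is also familiar that a transition kernel of finite rank gives a finite recursion, cf. [11, 12].

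The non-existence theorems just cited fix the sensor. We follow [1] and let the likelihood be arbitrary. This is a stronger demand on the description, but it permits exact answers without smoothness or structural assumptions on the Markov model.

The answers are governed by the distribution of the *previous* state given the present one. On an atomless space, a closed log-linear description can carry information forward only through states which reveal their predecessor. Its update is then necessarily a linear recursion. Descriptions of other forms do not help when the transition density is positive and of infinite rank. On the other hand, some noisy models have many closed descriptions. In particular, exponential forgetting is the exact update of a closed description in a change-point model.

Section 2 introduces the filter and its descriptions. Section 3 derives the closure criterion. Section 4 treats descriptions of arbitrary form under a positive transition density. Section 5 classifies stationary models, and Section 6 states the limits of the results.

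## 2. PRELIMINARIES

### 2.1 Bayes filtering

Let $\theta_0,\theta_1,\ldots$ be a Markov chain on a standard Borel space $\Theta$, and let $r_t$ be the distribution of $\theta_t$ in the absence of data. Observations are conditionally independent given the chain. The observation at time $t$ enters through a likelihood $m_t(\theta_t)$ with $\ln m_t\in L^\infty(r_t)$. The posterior is then proportional to $e^{\ell_t}r_t$, where the *log-posterior* $\ell_t\in L^\infty(r_t)$ is determined up to a constant.

When one step is considered, we write $r=r_t$ and mark objects belonging to time $t+1$ by a prime. Let $\pi_\vartheta$ be the distribution of $\theta_t$ given $\theta_{t+1}=\vartheta$, again in the absence of data. We call it the *backward distribution* and write $\pi(f)=\int f\,d\pi$. The filter is

$$\ell_{t+1}=T\ell_t+\ln m_{t+1},\qquad (T\ell)(\vartheta)=\ln\pi_\vartheta(e^{\ell}).\tag{1}$$

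The *time update* $T:L^\infty(r)\to L^\infty(r')$ is real-analytic, being composed of the exponential, a positive linear operator and the logarithm. Its derivative at $0$ is $(\Pi v)(\vartheta)=\pi_\vartheta(v)$.

Let $\langle h,v\rangle$ denote the integral of $hv$ with respect to $r$ or $r'$, as appropriate. Let $L^1_0$ denote the integrable functions with zero mean. For $h\in L^1(r')$ put

$$(Sh)(\theta)=\mathsf E\{h(\theta_{t+1})\mid\theta_t=\theta\},\qquad \bar h=\mathsf E_{r'}\{h\mid\pi\}.$$

The second expectation is conditioned on the map $\vartheta\mapsto\pi_\vartheta$. Both $T\ell$ and $\Pi v$ depend on $\vartheta$ only through this map. Hence

$$\langle h,\Pi v\rangle=\langle Sh,v\rangle,\qquad \langle h,T\ell\rangle=\langle\bar h,T\ell\rangle,\qquad S\bar h=Sh.\tag{2}$$

Let $D$ be the set of states $\vartheta$ for which $\pi_\vartheta$ is a point mass, and let $\beta(\vartheta)$ be its location. These are the states which reveal their predecessor.

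### 2.2 Limited description of the posterior

A *description with $n$ entries* is a map $\chi:L^\infty(r)\to\mathbb R^n$ with two properties:

- it is unchanged when a constant is added to $\ell$;
- $\chi(\ell_k)\to\chi(\ell)$ whenever the $\ell_k$ are uniformly bounded and converge to $\ell$ almost everywhere.

Posterior moments of $r$-integrable functions are examples. So are the *log-linear* descriptions of [1],

$$\chi_i(\ell)=\langle h_i,\ell\rangle,\qquad h_i\in L^1_0(r),\quad i=1,\ldots,n.\tag{3}$$

With every description we associate

$$G=\{w:\chi(\ell+w)=\chi(\ell)\text{ for all }\ell\},\qquad V=\{w:sw\in G\text{ for all real }s\},$$

$$H=\{h\in L^1(r):\langle h,w\rangle=0\text{ for all }w\in V\}.$$

The set $G$ is an additive group, $V$ is a linear space containing the constants, and $H\subset L^1_0(r)$. We call $H$ the *entry space*. For (3) it is the span of the $h_i$. For a nonlinear description it may have infinite dimension.

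**Lemma 1.** (a) If $w_k\in G$ and $w_k/\varepsilon_k\to w$ in norm for some nonzero $\varepsilon_k\to0$, then $w\in V$.

(b) $V$ is the annihilator of $H$. Thus $\chi(\ell)$ is a function of the numbers $\langle h,\ell\rangle$, $h\in H$.

*Proof.* The sets $G$ and $V$ are closed under bounded almost everywhere convergence. In (a), the elements $\lfloor s/\varepsilon_k\rfloor w_k$ of $G$ converge to $sw$ for every real $s$.

For (b), the intersection of $V$ with a closed ball of $L^\infty(r)$ is convex and closed in $L^2(r)$. It is therefore weakly closed in $L^2(r)$, and so weak\* closed in $L^\infty(r)$. By the Krein–Šmulian theorem [13, V.5.7], a convex set whose intersections with all closed balls are weak\* closed is itself weak\* closed. A weak\* closed subspace is the annihilator of its pre-annihilator. □

## 3. CLOSED DESCRIPTIONS

### 3.1 Problem formulation

We ask only that the complete step (1) can be performed on descriptions. No description of the intermediate prediction need be stored.

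**Requirement 1** (on closure). If $\chi(\ell)=\chi(\tilde\ell)$, then $\chi'(T\ell+v)=\chi'(T\tilde\ell+v)$ must hold for every $v\in L^\infty(r')$.

A pair $\chi,\chi'$ with this property is called *closed*. An equivalent form is

$$\chi(\ell)=\chi(\tilde\ell)\ \Longrightarrow\ T\ell-T\tilde\ell\in G'.\tag{4}$$

A description is *Bayes-closed* if the pair $\chi,\chi$ is closed for a constant parameter, that is, with $T$ and $S$ equal to the identity. This is the congruence property in Remark 2 of [1]. Every log-linear description has it.

### 3.2 Analysis of the time update

The main step is to find the directions along which one functional of the prediction is constant. Contributions of different states to this functional may have opposite signs. The next lemma shows that their nonlinear parts can cancel only between states with the same backward distribution.

**Lemma 2.** Let $h\in L^1(r')$ and $w\in L^\infty(r)$ satisfy

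$$\langle h,T(\ell+w)\rangle=\langle h,T\ell\rangle\quad\text{for all }\ell.\tag{5}$$

Then, for almost every $\vartheta$ with $\bar h(\vartheta)\ne0$, the function $w$ is $\pi_\vartheta$-almost surely constant.

*Proof.* Fix a bounded Borel version of $w$. Let $\mu$ be the image of the signed measure $hr'$ under $\vartheta\mapsto\pi_\vartheta$. It is a finite signed measure on the space of probability distributions on $\Theta$, and its total variation $|\mu|$ is the image of $|\bar h|r'$.

Consider the Bayes map $\tau\pi=e^w\pi/\pi(e^w)$. It is a measurable bijection with a measurable inverse, and

$$\ln\pi(e^{\ell+w})=\ln(\tau\pi)(e^\ell)+\ln\pi(e^w).$$

By (5) with $\ell=0$, the last term has zero integral with respect to $\mu$. Thus (5) states that the measure $\sigma=\tau_*\mu-\mu$ satisfies

$$\int\ln\pi(e^\ell)\,\sigma(d\pi)=0\quad\text{for all bounded Borel }\ell.$$

Take $e^\ell=1+sf$ with $f$ bounded and $s$ small, and expand in $s$. This gives $\int\pi(f)^k\,\sigma(d\pi)=0$ for $k\ge1$. The same holds for $k=0$, since $\sigma$ has total mass zero.

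By polarization, $\sigma$ annihilates all polynomials in $\pi(f_1),\ldots,\pi(f_j)$ for any bounded $f_1,\ldots,f_j$. These variables are bounded, so by the Weierstrass theorem their joint image of $\sigma$ is zero. Such variables generate the $\sigma$-algebra, and so $\sigma=0$.

Hence $\tau$ preserves $\mu$. Being a bijection, it also preserves $|\mu|$. Consequently,

$$0=\int\big[(\tau\pi)(w)-\pi(w)\big]\,|\mu|(d\pi)=\int\frac{\operatorname{cov}_\pi(w,e^w)}{\pi(e^w)}\,|\mu|(d\pi).$$

The covariance is nonnegative, and it vanishes only if $w$ is $\pi$-almost surely constant. □

The first half of this proof is a uniqueness argument of the kind known for the Fantappiè transform, cf. [14].

**Lemma 3.** Let the pair $\chi,\chi'$ be closed, and let $\chi$ have $n$ entries. Then

(a) the identity (5) holds for all $h\in H'$ and $w\in V$;

(b) $SH'\subset H$;

(c) $\dim SH'\le n$.

*Proof.* Let $w\in V$. By (4), all increments of the curve $s\mapsto T(\ell+sw)$ belong to $G'$. By Lemma 1(a), its derivative belongs to $V'$. Every $h\in H'$ annihilates this derivative, which gives (a). At $\ell=0$ and $s=0$ we obtain $\langle Sh,w\rangle=\langle h,\Pi w\rangle=0$, which gives (b).

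Suppose that $Sh_0,\ldots,Sh_n$ are linearly independent, with $h_i\in H'$. Choose bounded $e_0,\ldots,e_n$ with $\langle Sh_i,e_j\rangle=\delta_{ij}$, and let $W$ be their span. By invariance of domain, the continuous map $\chi$ is not one-to-one on any ball of the $(n+1)$-dimensional space $W$. So there are $\ell_k\ne\tilde\ell_k$ in $W$, both tending to zero, with $\chi(\ell_k)=\chi(\tilde\ell_k)$.

Put $\varepsilon_k=\|\ell_k-\tilde\ell_k\|$. Along a subsequence, $(\ell_k-\tilde\ell_k)/\varepsilon_k$ tends to a unit vector $e\in W$. As $T$ is continuously differentiable,

$$(T\ell_k-T\tilde\ell_k)/\varepsilon_k\to\Pi e.$$

By (4) and Lemma 1(a), $\Pi e\in V'$. Then $\langle Sh_i,e\rangle=0$ for all $i$, so $e=0$, a contradiction. □

### 3.3 Closure criterion

Let $H$ have finite dimension. Call two states $\theta,\tilde\theta$ equivalent if $\delta_\theta-\delta_{\tilde\theta}=hr$ for some $h\in H$. For distinct states this means that both are atoms of $r$ and that their posterior odds are determined by the functionals in $H$. The equivalence classes are called the *cells* of $H$. If $r$ is atomless, every cell is a single point.

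**Result 1.** (a) Log-linear descriptions with entry spaces $H,H'$ form a closed pair if and only if every $h\in H'$ satisfies both of the following conditions:

1. $Sh\in H$;
2. for almost every $\vartheta$ with $\bar h(\vartheta)\ne0$, the distribution $\pi_\vartheta$ is concentrated on one cell of $H$.

(b) If $r$ is atomless, condition 2 states that $\bar h=0$ outside $D$. The update of a closed log-linear pair is then linear:

$$\chi'_i(\ell_{t+1})=\sum_jA_{ij}\,\chi_j(\ell_t)+\langle h_i',\ln m_{t+1}\rangle,\qquad\text{where }Sh_i'=\sum_jA_{ij}h_j.\tag{6}$$

(c) If a closed pair of arbitrary descriptions has finite-dimensional entry spaces, it is a function of a closed log-linear pair with the same entry spaces. The space $H$ is finite-dimensional whenever $\chi$ is Bayes-closed. The space $H'$ is finite-dimensional whenever $S$ is one-to-one.

*Proof.* Consider any closed pair with finite-dimensional entry spaces, and let $h\in H'$. Condition 1 is Lemma 3(b).

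To obtain condition 2, take a basis $h_1,\ldots,h_k$ of $H$ and bounded Borel functions $e_j$ with $\langle h_i,e_j\rangle=\delta_{ij}$. Let $C$ run through a countable algebra generating the Borel sets. The functions

$$w_C=1_C-\sum_j\langle h_j,1_C\rangle e_j$$

belong to $V$ by Lemma 1(b). By Lemmas 2 and 3(a), for almost every $\vartheta$ with $\bar h(\vartheta)\ne0$, they are all $\pi_\vartheta$-almost surely constant. Therefore $\pi_\vartheta\otimes\pi_\vartheta$-almost every pair $(\theta,\tilde\theta)$ satisfies $w_C(\theta)=w_C(\tilde\theta)$ for all $C$. This means that

$$\delta_\theta-\delta_{\tilde\theta}=\sum_j\big(e_j(\theta)-e_j(\tilde\theta)\big)h_jr,$$

because the two measures agree on a generating algebra. Almost every pair is thus equivalent, and Fubini's theorem gives condition 2.

Conversely, assume conditions 1 and 2, and let $w\in V$. Then $w$ is constant on each cell, so $T(\ell+w)-T\ell=\Pi w$ almost everywhere on $\{\bar h\neq0\}$. By (2),

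$$\langle h,T(\ell+w)-T\ell\rangle=\langle\bar h,\Pi w\rangle=\langle Sh,w\rangle=0.$$

The log-linear pair is therefore closed. This proves (a) and, with Lemma 1(b), the first statement of (c). The other two statements of (c) follow from Lemma 3(c), applied to the constant-parameter model and to the given model respectively.

For (b), note that $T\ell=\Pi\ell$ on $D$. Hence $\langle h,T\ell\rangle=\langle\bar h,\Pi\ell\rangle=\langle Sh,\ell\rangle$, and (6) follows from (1). □

**Remark 1.** For log-linear descriptions the likelihood cancels from Requirement 1, so the criterion is the same for every sensor. Nor does it depend on rough or distant posteriors.

To see this, let $\mathcal L\subset L^\infty(r)$ be a linear space from which every element of $L^\infty(r)$ is obtained as a bounded almost everywhere limit. The bounded smooth functions on $\mathbb R^d$ are an example. Suppose that closure holds only for $\ell,\tilde\ell$ in a small open ball of $\mathcal L$, in the supremum norm. By analyticity on planes, (5) then holds for all $\ell\in\mathcal L$ and $w\in V\cap\mathcal L$. Choosing the $e_j$ in $\mathcal L$, we get

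$$\langle h,T\ell\rangle=\Big\langle h,T\Big(\sum_j\langle h_j,\ell\rangle e_j\Big)\Big\rangle\quad\text{on }\mathcal L.$$

This identity passes to the limits, so the pair is closed.

**Remark 2.** The proofs allow the state space to change with time. If the state is the whole trajectory $(\theta_0,\ldots,\theta_t)$, every state reveals its predecessor and condition 2 is void. In this form the extension suggested in [1] does work. The obstruction comes from integrating the past out.

## 4. MODELS WITH A POSITIVE TRANSITION DENSITY

We now admit descriptions of any form, with no assumption of Bayes-closure. Let $\rho_t\le\infty$ be the rank of the operator $S$ for the step from $t$ to $t+1$. For a finite chain with positive $r_t$, it is the rank of the transition matrix.

**Result 2.** Assume that every transition has a strictly positive density with respect to a $\sigma$-finite measure.

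(a) Let the pairs $\chi_{t-1},\chi_t$ and $\chi_t,\chi_{t+1}$ be closed, and let $\chi_{t-1}$ have $n<\rho_{t-1}-1$ entries. Then

$$\chi_{t+1}(\ell_{t+1})=\chi_{t+1}(\ln m_{t+1}),$$

so the description depends on the latest observation only. If, in addition, distinct states at time $t+1$ have distinct backward distributions, then $\chi_{t+1}$ is constant.

(b) If $\rho_t<\infty$, there is a description $\chi_t$ with $\rho_t-1$ entries which determines the predictive distribution of $\theta_{t+1}$. It forms a closed pair with any $\chi_{t+1}$.

*Proof.* (a) Suppose that $V_t$ contains only constants. Then $H_t=L^1_0(r_t)$. The operator $S$ fixes constants and preserves means, so the image of $H_t$ has dimension $\rho_{t-1}-1>n$. This contradicts Lemma 3(c). Hence $V_t$ contains a nonconstant function $w$.

By positivity, almost every backward distribution of the next step is equivalent to $r_t$. So $w$ is nonconstant under almost every one of them. Lemmas 2 and 3(a) give $\bar h=0$ for every $h\in H_{t+1}$. By (2) and Lemma 1(b), $T\ell\in V_{t+1}$ for every $\ell$, which proves the first statement.

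If $\vartheta\mapsto\pi_\vartheta$ is one-to-one, then $\bar h=h$. Thus $H_{t+1}=\{0\}$, and $\chi_{t+1}$ is constant.

(b) Indicators span a dense subspace of $L^1(r_{t+1})$. The range of $S$ therefore has a basis $1,S1_{C_1},\ldots,S1_{C_{\rho_t-1}}$. Store the posterior means of the functions $S1_{C_j}$. They determine the posterior mean of every $S1_C$, which is the predictive probability of $C$. □

Part (b) is the familiar finite-rank recursion. It is included to show that the threshold in (a) is exact. Below the threshold, not even one continuous statistic of the earlier data can be carried forward.

**Example 1.** Consider a finite chain with $N$ states, a positive initial distribution, and a positive transition matrix of rank $\rho\ge2$. Descriptions which remember more than the latest observation need $\rho-1$ entries. Bayes-closed ones need $N-1$ entries. Indeed, as soon as some $\bar h$ is nonzero, condition 2 makes all of $\Theta$ a single cell.

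**Example 2.** Let $\theta_{t+1}=F(\theta_t)+\xi_t$ in $\mathbb R^d$, with independent $\xi_t\sim N(0,\Sigma)$ and $\Sigma>0$. Assume that $\theta_0$ has a positive density, and that $F$ is continuous with range in no affine hyperplane.

The operator $S$ maps $e^{i\omega^{\mathsf T}\vartheta}$ to a nonzero multiple of $e^{i\omega^{\mathsf T}F(\theta)}$, so its rank is infinite. The equality $\pi_\vartheta=\pi_{\tilde\vartheta}$ forces $(\vartheta-\tilde\vartheta)^{\mathsf T}\Sigma^{-1}F$ to be constant, and hence $\vartheta=\tilde\vartheta$. Every closed sequence of finite-dimensional descriptions is therefore constant from $t=2$ on, however small the noise.

The Kalman filter is not an exception, since it is exact only for Gaussian priors and likelihoods.

## 5. STATIONARY MODELS

In this section the chain is stationary and ergodic, its marginal $r$ is atomless, and one description is used at all times. Call $h\in L^1(r)$ *admissible* if $\bar h=0$ outside $D$. By Result 1, the entry spaces of closed log-linear descriptions are exactly the finite-dimensional $S$-invariant spaces of admissible functions with zero mean.

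Take the entries linearly independent. If the matrix $A$ in (6) is nilpotent, the description depends on a bounded number of recent observations. Otherwise we say that it has *unbounded memory*.

### 5.1 Descriptions with unbounded memory

Call $h\in L^1(r)$ an *innovation* if $\bar h=0$. An innovation is admissible, has zero mean and satisfies $Sh=0$. Conversely,

$$h\text{ admissible and }Sh=0\ \Longrightarrow\ \bar h=0.\tag{7}$$

Indeed, $\langle Sh,v\rangle=\int_D\bar h\,(v\circ\beta)\,dr$ for every bounded $v$, and on $D$ the function $\bar h$ is a function of $\beta$.

Consider the sets $C$ such that $S1_{C\cap D}>0$ almost everywhere on $C$. They are closed under countable unions, so there is a largest one up to null sets. Denote it by $R$. From a state in $R$ the chain can proceed for any number of steps, with positive probability, through states which reveal their predecessors.

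**Result 3.** (a) Suppose that $\theta_{t+1}=F(\theta_t)$ for an almost everywhere invertible map $F$. The entry spaces of closed log-linear descriptions are spanned by real and imaginary parts of nonconstant eigenfunctions of $F$. A nonconstant closed description of any form exists if and only if $F$ is not weakly mixing.

(b) For every other chain, a nonconstant closed log-linear description exists if and only if there is a nonzero innovation. One with unbounded memory exists if and only if there is a nonzero innovation vanishing outside $R$. In that case every $\lambda\in(-1,1)$ occurs in a one-entry description with the update

$$\chi(\ell_{t+1})=\lambda\,\chi(\ell_t)+\langle h,\ln m_{t+1}\rangle.\tag{8}$$

*Proof.* (a) Here $D=\Theta$, and $Sh=h\circ F$ is an isometry. On a finite-dimensional invariant space, an isometry is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. By ergodicity, eigenfunctions have constant modulus, and the nonconstant ones have zero mean. Their absence is equivalent to weak mixing [15]. Since $S$ is one-to-one, Result 1(c) covers descriptions of arbitrary form.

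(b) Put $q=S1_{R\cap D}$, which is positive on $R$. For $f\in L^1(r)$ vanishing outside $R$, define

$$Uf=1_{R\cap D}\cdot(f/q)\circ\beta,$$

with $f/q=0$ outside $R$. On the event $\{\theta_{t+1}\in D\}$ we have $\beta(\theta_{t+1})=\theta_t$. It follows that

$$SUf=f,\qquad\|Uf\|_1=\|f\|_1.$$

Moreover, $Uf$ vanishes outside $R\cap D$ and is therefore admissible.

Let $h_0\neq0$ be an innovation vanishing outside $R$, and let $|\lambda|<1$. Then

$$h=\sum_{k\ge0}\lambda^kU^kh_0\tag{9}$$

is admissible and satisfies $Sh=\lambda h$. It is nonzero because $h-\lambda Uh=h_0$. Its mean is zero because $S$ preserves means. This gives (8).

Conversely, let a closed log-linear description have unbounded memory. There is then a nonzero admissible complex function $h$ with $Sh=\lambda h$ and $\lambda\ne0$. The set $D$ is determined by $\pi$, so $h1_{\Theta\setminus D}$ is an innovation. Hence

$$|\lambda|\,|h|=|S(h1_D)|\le S(|h|1_D).$$

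This shows that $\{h\ne0\}\subset R$.

Suppose that no nonzero innovation vanishes outside $R$. The function $h-USh$ is admissible, vanishes outside $R$ and is annihilated by $S$. By (7) it is zero. Thus $h=\lambda Uh$, which shows that $|\lambda|=1$ and that $h$ vanishes outside $R\cap D$.

Now $|h|=|Sh|\le S|h|$, and both sides have the same mean. So $S|h|=|h|$, and by ergodicity $|h|$ is a nonzero constant. Consequently $R=D=\Theta$ up to null sets.

The same use of (7) now gives $f=USf=(Sf)\circ\beta$ for every $f\in L^1(r)$. Every function of $\theta_{t+1}$ is therefore a function of $\theta_t$, and $\beta$ is invertible almost everywhere. This is case (a), which was excluded.

Finally, a nonzero innovation spans a closed entry space. Conversely, every nonzero closed entry space contains, after complexification, an eigenfunction of $S$. If its eigenvalue is zero, it is an innovation by (7). Otherwise the preceding argument supplies one. □

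The series (9) adapts the standard construction of eigenfunctions for the transfer operator of a non-invertible map, cf. [16].

**Example 3.** Let a parameter $\eta$ be redrawn from an atomless distribution $\nu$ with probability $\varepsilon\in(0,1)$ at each step, and otherwise stay unchanged. As in change-point detection [17], take the state $(j,\eta)$, where $j$ is the time since the last change. Then

$$D=\{j\ge1\},\qquad \beta(j,\eta)=(j-1,\eta),\qquad \pi_{(0,\eta)}=r,\qquad R=\Theta.$$

For $g\in L^1_0(\nu)$, the function $1_{\{j=0\}}g(\eta)$ is an innovation. Up to a factor, (9) gives

$$\chi(\ell)=(1-\lambda)\sum_{j\ge0}\lambda^j\int g(\eta)\,\ell(j,\eta)\,\nu(d\eta).$$

If the likelihood depends on $\eta$ only, then

$$\chi(\ell_{t+1})=\lambda\,\chi(\ell_t)+\int g\,\ln m_{t+1}\,d\nu.$$

This is the recursion of [1] with exponential forgetting, a device usually introduced in place of a Markov model [18]. Here it is exact for every $\lambda\in(0,1)$, irrespective of $\varepsilon$.

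If $j$ is omitted from the state, then $\pi_\eta=(1-\varepsilon)\delta_\eta+\varepsilon\nu$. Now $D$ is empty and $S$ is one-to-one. By Result 1, every closed description of the posterior of $\eta$ alone, of any form, is constant.

### 5.2 Completeness of closed descriptions

For a constant parameter, a longer log-linear description can always be chosen, and all such descriptions together determine the posterior. We now find the stationary models for which the closed ones still do so. Let $\mathcal B$ be the Borel $\sigma$-algebra.

**Result 4.** The closed log-linear descriptions jointly determine the posterior if and only if one of the following holds:

1. the states $\theta_t$ are independent;
2. $\theta_t=\beta(\theta_{t+1})$ almost surely, and the eigenfunctions of $\beta$ span a dense subspace of $L^1(\mathcal B_\infty)$, where $\mathcal B_\infty=\bigcap_k\beta^{-k}\mathcal B$.

*Proof.* The sum of two closed entry spaces is again one. Their union $M$ is thus a linear space. By the Hahn–Banach theorem, the posterior is determined if and only if $M$ is dense in $L^1_0(r)$.

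For independent states, every function with zero mean is an innovation, so $M=L^1_0(r)$.

Otherwise there is a set $C$ determined by $\pi$ with $0<r(C)<1$. The function $h=1_C-r(C)$ satisfies $\bar h=h$ and vanishes nowhere. Admissible functions form a closed subspace of $L^1(r)$. Density of $M$ therefore forces $r(D)=1$.

Assume now that $r(D)=1$. All functions are admissible, $Uf=f\circ\beta$, and $P_k=U^kS^k$ is the conditional expectation given $\beta^{-k}\mathcal B$. By reverse martingale convergence, $P_kh\to P_\infty h$ in $L^1$, where $P_\infty$ is the conditional expectation given $\mathcal B_\infty$.

The function $h-P_kh$ has zero mean and is annihilated by $S^k$, so it belongs to $M$. Hence the closure of $M$ contains the kernel of $P_\infty$. It follows that $M$ is dense if and only if $P_\infty M$ is dense in $L^1_0(\mathcal B_\infty)$.

From $SP_{k+1}=P_kS$ we get $SP_\infty=P_\infty S$. On the range of $P_\infty$ we have $US=P_1=I$, so $S$ is an isometry there, inverse to $U$. Thus $P_\infty M$ is a union of finite-dimensional invariant spaces of an isometry, and is spanned by real and imaginary parts of eigenfunctions of $\beta$.

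Conversely, each nonconstant eigenfunction of $\beta$ is $\mathcal B_\infty$-measurable, and its real and imaginary parts span a closed entry space. So $P_\infty M$ is exactly the real span of these parts, which gives condition 2. □

**Example 4.** Let $\theta_{t+1}=(\theta_t+b_t)/2$ on $[0,1]$, where the $b_t$ are independent fair bits and $r$ is uniform. Then $\beta(\vartheta)=2\vartheta \bmod 1$, and $\mathcal B_\infty$ is trivial. The Bernoulli polynomials satisfy $SB_j=2^{-j}B_j$; see [19]. The entries $\chi_j(\ell)=\int_0^1B_j\,\ell\,d\theta$, $j\ge1$, therefore obey

$$\chi_j(\ell_{t+1})=2^{-j}\chi_j(\ell_t)+\int_0^1B_j\ln m_{t+1}\,d\theta$$

for every sensor. They can be updated independently of each other, and together they determine the posterior. With Gaussian noise in place of the bits, Example 2 leaves only constants.

Absence of noise does not guarantee closure either. An irrational rotation of the circle admits all Fourier coefficients of $\ell$ as entries. A hyperbolic automorphism of the torus is mixing, so by Result 3(a) it admits no nonconstant closed description.

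## 6. CONCLUDING REMARKS

The equivalence approach of [1] passes from estimation to filtering in a precisely delimited way:

- the closure of log-linear descriptions is decided by the backward distributions;
- on atomless spaces, closed log-linear descriptions evolve by linear recursions;
- under a positive transition density of rank $\rho$, no continuous closed description with fewer than $\rho-1$ entries accumulates information;
- for stationary ergodic atomless models, the existence of unbounded memory and the completeness of closed log-linear descriptions have exact criteria.

Two restrictions should be kept in mind. First, closure has been required for all bounded log-likelihoods or, for log-linear descriptions, on a small ball as in Remark 1. The results do not exclude filters that are exact only for one sensor and one finite-dimensional family of priors.

Second, closed descriptions that are not Bayes-closed have been analysed in detail only when the transition density is positive or $S$ is one-to-one. For other models Lemma 3 gives necessary conditions, but we have not obtained a classification.
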